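# Depth Does Not Raise the Order of the Spline Operator in Path-Norm Networks with Power Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum "norm" two-layer networks with activation $\max\{0,u\}^k$ solve the spline problem for the operator $D^{k+1}$. Parhi and Nowak asked what deep networks learn, and conjectured that composition raises the order until the interpolant is nearly bandlimited. We study this question for integers $k\ge2$ and the $\ell^1$ path norm, with hidden biases charged like weights. For univariate inputs in $[-1,1]$ and $\ell^1$-normalized first-layer neurons, we identify the native space at every depth as a weighted space of functions whose $(k+1)$st derivative is a measure. The constants do not depend on the depth. On intervals of relative length $\eta$, the deep seminorm is proportional to the two-layer seminorm up to a factor $1+O(\eta)$. With skip connections and sufficiently small inputs the two are equal, and every minimum "norm" deep network of finite width is a spline of degree $k$. The conjecture is therefore false for this "norm".

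**Key words.** splines, deep neural networks, path norm, inverse problems, majorants

**AMS subject classifications.** 41A15, 46E27, 47H30, 68T07

## 1. Introduction

An overparameterized network can interpolate its training data in many ways, and the choice among them is commonly made by keeping the weights small. For univariate networks with one hidden layer the outcome is well understood. Rectified linear units (ReLUs) lead to linear splines [13]. Parhi and Nowak [10] took the activation to be a Green's function of an operator $L$ and showed that, with a matching "norm", the network minimizes $\|Lf\|_{\mathcal M}$. The extreme solutions of this problem are $L$-splines [6, 15]. For the activation $\max\{0,u\}^k$, the operator is $D^{N_0}$ with $N_0=k+1$.

The same paper asks what happens with more layers: which "norm" is reasonable, what the building blocks are, and which functions are learned. A network with $n$ hidden layers is a piecewise polynomial of degree up to $k^n$, and cardinal spline interpolants of square-summable data tend to the Shannon interpolant as the degree grows [14]. Section 8 of [10] conjectures that deep networks with these activations learn something close to a bandlimited interpolant.

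We show that, for $k\ge2$ and the $\ell^1$ path norm with charged hidden biases, the operator remains $D^{N_0}$ at every depth. What depth changes is a length scale. For $\ell^1$-normalized first-layer neurons and $|x|\le1$, this scale is
$$\rho_n(x)=1-|x|+k^{-n}.$$
In particular, we prove the following, with constants that depend only on the activation.

- **Short intervals (Theorem 5.2).** On an interval of radius $\eta\rho_n(x_0)$ about $x_0$, with $\eta$ small, the depth-$n$ seminorm is a constant multiple of $\|D^{N_0}f\|_{\mathcal M}$ up to a factor $1+O(\eta)$. With the appropriate $\rho_n$, the theorem also holds in any input dimension and for any norm on the first layer, along lines that support the unit ball.
- **The whole interval (Theorem 6.1).** On $[-1,1]$, the depth-$n$ norm is equivalent to $\|f\|_\infty+\int\rho_n^k\,d|D^{N_0}f|$.
- **Exact equality (Theorem 7.2).** With skip connections and inputs in a small interval $[-r_0,r_0]$, the deep and two-layer unit balls have the same closure. Every minimum "norm" network of finite width is then a spline of order $N_0$.
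- **The conjecture (Theorem 8.1).** There are fixed data sets for which the minimum "norm" networks of all depths stay a fixed distance from the Shannon interpolant.

The closest earlier work is that of Nakhleh and Nowak [7], whose unit balls we use. These go back to $\ell^1$ and path-norm constraints [1, 2, 5, 8]. For the univariate ReLU ($k=1$), they prove that depth enlarges the unit ball by at most a constant factor. They also obtain equivalences for a number of other activations, with constants that may grow with depth. We know of no earlier depth-uniform result for $k\ge2$. Other deep "norms" for ReLU networks are studied in [9, 11], and an analogous insensitivity to depth is known for ReLU kernels [3].

For $k\ge2$, each layer can multiply slopes by $k$, so layer-by-layer estimates deteriorate exponentially. We instead use Cauchy's method of majorants. Our key observation is that the knots created by a neuron are paid for by one term in the Leibniz expansion of its majorant. The count of slopes at zeros that enters here is familiar from the study of a single composition in Sobolev and BV spaces [4, 12]. A second argument moves all the knots in a short interval to one prescribed point at negligible cost.

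This paper is organized as follows. Section 2 recalls the spline problem, and section 3 defines the networks. Section 4 bounds their knots. Sections 5, 6 and 7 prove the three comparisons with two-layer networks, and section 8 applies them to the conjecture.

## 2. Splines and Continuous-Domain Linear Inverse Problems

**2.1. Preliminaries.** Fix an integer $k\ge2$ and put $N_0=k+1$. Write $u_+=\max\{0,u\}$. Our activation is
$$\sigma(u)=u_+^k+\beta(-u)_+^k,\qquad |\beta|\le1,\quad\beta\ne(-1)^k.\tag{2.1}$$
It satisfies $D^{N_0}\sigma=\kappa\delta$, where $\kappa=k!\,(1-(-1)^k\beta)\in(0,2\,k!]$. Up to scale, $\beta=0$ and $\beta=-(-1)^k$ give the causal and non-causal Green's functions of [10].

We will use that $\sigma\in C^{k-1}$, $\sigma(1)=1$, $\sigma'(0)=0$, and $\sigma(\gamma u)=\gamma^k\sigma(u)$ for $\gamma\ge0$. On each half-line, $\sigma$ is $u^k$ times a constant of modulus at most one. In estimates, $c$ and $C$ denote positive constants that depend only on $\sigma$.

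Let $\mathcal P=\ker D^{N_0}$ be the polynomials of degree at most $k$. A *spline of order $N_0$* is a function $f$ for which $D^{N_0}f$ is a finite combination of Dirac measures.

For a compact interval $I$ and $f\in C(I)$, let $\|D^{N_0}f\|_{\mathcal M(I)}\in[0,\infty]$ be the total variation of $\mu=D^{N_0}f$ on the interior of $I$. This quantity is lower semicontinuous under uniform convergence, and so are its versions with a positive continuous weight. When it is finite,
$$f=q+\frac1\kappa\int\sigma(\cdot-t)\,d\mu(t),\qquad q\in\mathcal P.\tag{2.2}$$
Consequently, if a finite signed measure $\lambda$ on $I$ annihilates $\mathcal P$, then
$$\int f\,d\lambda=\int K_\lambda\,d\mu,\qquad K_\lambda(t):=\frac1\kappa\int\sigma(x-t)\,d\lambda(x).\tag{2.3}$$
The kernel $K_\lambda$ is continuous and vanishes outside the convex hull of the support of $\lambda$.

**2.2. The Two-Layer Problem.** Given $x_1<\dots<x_M$ in $I$, with $M\ge N_0$, and a positive continuous weight $\omega$, consider
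$$\min_{f\in C(I)}\int\omega\,d|D^{N_0}f|\quad\text{s.t.}\quad f(x_m)=y_m,\quad m=1,\dots,M.\tag{2.4}$$
For $\omega=1$ this is the problem solved by the two-layer networks of [10].

**Proposition 2.1.** *The solution set $\mathcal S$ of (2.4) is nonempty and compact in $C(I)$. It contains a spline of order $N_0$ with at most $M-N_0$ knots. If the data do not lie on a polynomial in $\mathcal P$, then no member of $\mathcal S$ is real analytic on $(x_1,x_M)$.*

*Proof.* By (2.2), interpolants with bounded objective form a precompact subset of $C(I)$, since the data control $q$. Lower semicontinuity gives the first claim.

The constraints on $\mu$ are $\int K_\lambda\,d\mu=\sum_m\lambda_my_m$, where $\lambda=\sum_m\lambda_m\delta_{x_m}$ ranges over the $(M-N_0)$-dimensional space of such measures that annihilate $\mathcal P$. A minimum total variation measure subject to $M-N_0$ continuous moment constraints can be chosen with at most $M-N_0$ atoms [6, 15]. Apply this to $\omega\mu$ to get the second claim.

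By duality, there is such a $\lambda$ with $|K_\lambda|\le\omega$ and $\int K_\lambda\,d\mu=\int\omega\,d|\mu|$ for every solution. Thus $\mu$ is carried by $\{|K_\lambda|=\omega\}$, which misses a neighborhood of $x_1$. Every solution therefore agrees with a member of $\mathcal P$ near $x_1$. An analytic solution would agree with it on all of $[x_1,x_M]$. ∎

## 3. Deep Architectures and "Norms"

A *dictionary* $W$ is a compact, convex, symmetric set of affine functions on $\mathbb R$ that contains the constant $1$ and some nonconstant function. The standard example is
$$W_1=\{wx+b:\ |w|+|b|\le1\}.$$
Write $\operatorname{aconv}$ for the set of finite linear combinations whose coefficients have $\ell^1$-norm at most one.

**Definition 3.1** (cf. [7]). The unit balls of *plain networks* are
$$\mathcal A_0=W,\qquad\mathcal A_n=\operatorname{aconv}\{\sigma\circ g:\ g\in\mathcal A_{n-1}\}.$$
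The unit balls of *dense networks* are
$$\mathcal B_0=W_1,\qquad\mathcal B_n=\operatorname{aconv}\big(\{1,x,\dots,x^k\}\cup\mathcal B_{n-1}\cup\{\sigma\circ g:\ g\in\mathcal B_{n-1}\}\big).$$

Thus $\mathcal A_n$ consists of networks with $n$ hidden layers of any finite width. The first-layer neurons are taken from $W$. The incoming weights of every later neuron, and the output weights $v$, have $\ell^1$-norm at most one. Since $\sigma(1)=1$, we have $1\in\mathcal A_n$ for every $n$, so hidden biases are present and are charged like weights. Dense networks also have skip connections and a charged generalized bias from $\mathcal P$ in each layer after the first.

By homogeneity, any network can be rescaled to satisfy the hidden constraints. The resulting $\|v\|_{\ell^1}$ is its path norm, and this is our "norm". We write $N=k^n$ throughout.

**3.1. "Norm" of a Function.** With closures taken in $C(I)$, put
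$$\|f\|_{n,I}=\inf\{a>0:\ f\in a\,\overline{\mathcal A_n}\},\qquad|f|_{n,I}=\inf\{a>0:\ f\in a\,\overline{\mathcal A_n+\mathcal P}\}.$$
A *minimum "norm" network* minimizes $\|v\|_{\ell^1}$ subject to interpolating the data, with a free generalized bias from $\mathcal P$ added to the output as in [10].

By induction and Carathéodory's theorem, the values of $\mathcal A_n$ at the data sites form a compact set. Hence the minimum is attained at finite width, and a minimizing network also minimizes $|f|_{n,I}$ among all interpolants.

**Remark 3.2.** Some control of the hidden biases is necessary. If $g$ is a two-layer network, then $(\sigma(g+b)-b^k)/(kb^{k-1})\to g$ uniformly on $I$ as $b\to\infty$. With free biases, $g$ would be a limit of networks with two hidden layers whose cost tends to zero.

**Definition 3.3.** Let $H(x)=\max_{\ell\in W}|\ell(x)|$. A *base point* is an $x_0$ with $H(x_0)=1$. The *resolution* at a base point is
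$$\rho_n(x_0)=\max\{s>0:\ H(x_0-s)\le1+1/N\ \text{ and }\ H(x_0+s)\le1+1/N\}.$$

For $W_1$, the base points fill $[-1,1]$ and $\rho_n(x)=1-|x|+k^{-n}$.

**Remark 3.4.** General dictionaries arise from multivariate networks. Take any norm on $\mathbb R^d$, and let the first-layer neurons be $z\mapsto\langle w,z\rangle$ with $w$ in the dual unit ball. A bias is then the weight of a constant coordinate. Suppose that $\xi\neq0$ and that $\|z_0\|=1\le\|z_0+x\xi\|$ for all $x\in\mathbb R$. By the Hahn–Banach theorem, some admissible $w$ has $\langle w,z_0+x\xi\rangle\equiv1$. The restrictions of the networks to this line are therefore the plain networks of a dictionary with $H(x)=\|z_0+x\xi\|$ and base point $0$. For the Euclidean norm and a unit vector $\xi$, the resolution is of order $k^{-n/2}$.

## 4. The Knots of a Deep Network

Every plain or dense network $g$ is a $C^{k-1}$ piecewise polynomial with finitely many pieces. Put
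$$[g]_z=g^{(k)}(z+)-g^{(k)}(z-),\qquad V_s(g)=\sum_{|z|<s}|[g]_z|.$$

**Lemma 4.1.** *For a network $g$ and any $z$,*
$$[\sigma\circ g]_z=\sigma'(g(z))\,[g]_z\ \text{ if }g(z)\ne0,\qquad|[\sigma\circ g]_z|=\kappa|g'(z)|^k\ \text{ if }g(z)=0.\tag{4.1}$$
*If $z_1<\dots<z_\nu$ are the zeros of $g$ in $(-s,s)$ at which $g'\ne0$, then*
$$\sum_{i<\nu}|g'(z_i)|\le\int_{-s}^s|g''|.\tag{4.2}$$

*Proof.* If $g(z)\ne0$, then $\sigma$ is smooth near $g(z)$. The only term of $(\sigma\circ g)^{(k)}$ that can jump is $\sigma'(g)g^{(k)}$.

If $g(z)=0$, then on each side of $z$ the function $\sigma\circ g$ is a constant multiple of $g^k$, and $(g^k)^{(k)}(z\pm)=k!\,g'(z)^k$. When $g'(z)\ne0$, the two constants are $1$ and $(-1)^k\beta$. This proves (4.1).

By Rolle's theorem, $g'$ vanishes in $(z_i,z_{i+1})$. So $|g'(z_i)|\le\int_{z_i}^{z_{i+1}}|g''|$, which gives (4.2). ∎

The *majorant* $G$ of a network $g$ is defined along its construction:

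- a polynomial input $\sum_ja_jx^j$ has majorant $\sum_j|a_j|s^j$;
- a combination $\sum_jv_jg_j$ has majorant $\sum_j|v_j|G_j$;
- a neuron $\sigma\circ g$ has majorant $G^k$.

Thus $G$ is a polynomial with nonnegative coefficients.

**Lemma 4.2.** *Let $g$ be a network with majorant $G$. Then $|g^{(j)}(x)|\le G^{(j)}(|x|)$ for every $j\ge0$ and all but finitely many $x$. For every $s>0$,*
$$V_s(g)\le6\,G^{(k)}(s),\qquad\|D^{N_0}g\|_{\mathcal M([-s,s])}\le8\,G^{(k)}(s).\tag{4.3}$$

*Proof.* The pointwise bounds and the bound on $V_s$ hold for polynomial inputs and pass to linear combinations. Assume them for $g$, and consider $\sigma\circ g$.

Away from finitely many points, $\sigma\circ g$ is locally $g^k$ times a constant of modulus at most one. The pointwise bounds follow from the Leibniz rule.

By (4.2),
$$\sum_{i\le\nu}|g'(z_i)|\le G'(s)+\int_{-s}^sG''(|x|)\,dx\le3G'(s).$$
Hence (4.1) and $\kappa\le2\,k!$ give
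$$V_s(\sigma\circ g)\le kG(s)^{k-1}\cdot6\,G^{(k)}(s)+6\,k!\,G'(s)^k\le6\,(G^k)^{(k)}(s).$$
The last step holds because $kG^{k-1}G^{(k)}$ and $k!\,(G')^k$ are distinct terms in the Leibniz expansion of $(G^k)^{(k)}$, and all terms are nonnegative. This completes the induction.

Finally, the absolutely continuous part of $D^{N_0}g$ has mass at most $\int_{-s}^sG^{(k+1)}(|x|)\,dx\le2G^{(k)}(s)$. ∎

## 5. Deep Neural Networks and Splines

Fix a dictionary $W$, a depth $n\ge1$ and a base point. After an affine change of variable, the base point is $0$ and the resolution is $1$. Every $wx+b\in W$ then has $|w|+|b|\le1+1/N$.

For $l\le n$, the majorant of a network in $\mathcal A_l$ satisfies $G(1)\le(1+1/N)^N\le e$. For $0<\eta\le1/2$, Taylor's formula at $\eta$ gives
$$G_j:=G^{(j)}(\eta)\le2^jj!\,e.\tag{5.1}$$

We first show that all the knots in $(-\eta,\eta)$ can be gathered at a prescribed point, with a prescribed sign.

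**Lemma 5.1.** *In this normalization, let $0<\eta\le1/(4e)$ and $|t|<\eta$. For every $l\le n$ and every $g\in\mathcal A_l$ with majorant $G$, there are $g^+,g^-\in\mathcal A_l$ such that*
$$g^\pm(t)=g(t),\qquad\pm[g^\pm]_t\ge V_\eta(g)-C_1\eta\,(G_k+G_{k+1}).$$
*Here $C_1$ depends only on $\sigma$.*

*Proof.* We use induction on $l$. For $l=0$, take $g^\pm=g$. For a combination $\sum_jv_jh_j$, use $h_j^\pm$ when $v_j\ge0$ and $h_j^\mp$ when $v_j<0$. It remains to treat a neuron $h=\sigma\circ g$, assuming the claim for $g\in\mathcal A_{l-1}$.

The majorant of $h$ is $F=G^k$. The Leibniz rule gives
$$F_k+F_{k+1}\ge kG_0^{k-1}(G_k+G_{k+1})+X,\tag{5.2}$$
where
$$X=k(k-1)G_0^{k-2}G_1G_k+G_1^{k-1}G_2+G_1^k.$$
On $(-\eta,\eta)$, the oscillation of $\sigma'\circ g$ is at most $2\eta\,k(k-1)G_0^{k-2}G_1$. By (4.3), its product with $V_\eta(g)$ is at most $12\eta X$.

*Case 1: $g$ has no zero in $(-\eta,\eta)$.* By (4.1),
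$$V_\eta(h)\le|\sigma'(g(t))|\,V_\eta(g)+12\eta X.$$
Put $h^\pm=\sigma\circ g^\pm$ if $\sigma'(g(t))\ge0$, and $h^\pm=\sigma\circ g^\mp$ otherwise. Then $h^\pm(t)=h(t)$. Since $g^\pm(t)=g(t)\ne0$, (4.1) and the induction hypothesis give
$$\pm[h^\pm]_t\ge V_\eta(h)-12\eta X-C_1\eta\,kG_0^{k-1}(G_k+G_{k+1}).$$
By (5.2), this proves the claim whenever $C_1\ge12$.

*Case 2: $g$ has a zero in $(-\eta,\eta)$.* As $\sigma'(0)=0$, the jumps that $h$ inherits from $g$ total at most $12\eta X$. For the new jumps, (4.2) gives
$$\sum_{i<\nu}|g'(z_i)|^k\le2\eta\,G_1^{k-1}G_2.$$
The last zero, if there is one with $g'\neq0$, satisfies $|g'(z_\nu)|^k\le|g'(t)|^k+2k\eta\,G_1^{k-1}G_2$. Therefore
$$V_\eta(h)\le\kappa|g'(t)|^k+C\eta X.\tag{5.3}$$

Let $a=g(t)$. Then $|a|\le2\eta G_1\le4e\eta\le1$. Define
$$g^*=\frac{g-a}{1+|a|}\in\mathcal A_{l-1},\qquad h^\pm=\sigma(a)+\tau_\pm\,(1-|\sigma(a)|)\,\sigma\circ g^*\in\mathcal A_l,$$
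where the signs $\tau_\pm\in\{-1,1\}$ are chosen so that $\pm[h^\pm]_t\ge0$. Both memberships use the constant function $1$. Since $g^*(t)=0$, we have $h^\pm(t)=h(t)$, and (4.1) yields
$$\pm[h^\pm]_t=\frac{1-|\sigma(a)|}{(1+|a|)^k}\,\kappa|g'(t)|^k\ge\kappa|g'(t)|^k-C\eta\,G_1^k.$$
With (5.3), this gives $\pm[h^\pm]_t\ge V_\eta(h)-C_2\eta X$, where $C_2$ does not involve $C_1$. By (5.2), the choice $C_1=\max\{12,C_2\}$ closes the induction. ∎

**Theorem 5.2.** *There are $\eta_0,c,C>0$, depending only on $\sigma$, with the following property. Let $W$ be any dictionary, $n\ge1$ any depth, and $x_0$ a base point with resolution $\rho=\rho_n(x_0)$. Let $0<\eta\le\eta_0$ and $J=[x_0-\eta\rho,\,x_0+\eta\rho]$. Then there is a number $\Gamma\in[c\rho^{-k},C\rho^{-k}]$ such that, for all $f\in C(J)$,*
$$\|D^{N_0}f\|_{\mathcal M(J)}\ \le\ \Gamma\,|f|_{n,J}\ \le\ (1+C\eta)\,\|D^{N_0}f\|_{\mathcal M(J)}.\tag{5.4}$$

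*Proof.* Normalize so that $x_0=0$ and $\rho=1$, and put
$$\Gamma=\sup_{g\in\mathcal A_n}\|D^{N_0}g\|_{\mathcal M(J)}.$$
The left inequality in (5.4) follows from lower semicontinuity. By (4.3) and (5.1), $\Gamma\le C$.

We next bound $\Gamma$ from below. After a reflection if necessary, some $\ell\in W$ has $\ell(1)=1+1/N$. Since $\ell(0)\le1$, its slope $w$ is at least $1/N$. With $\tau=1/(Nw)\in(0,1]$, the function $p=1-\tau+\tau\ell$ belongs to $W$ and satisfies
$$p'=1/N,\qquad1-1/N\le p(0)\le1.$$
Apply $\sigma$ to $p$ a total of $n-1$ times. The result $u\in\mathcal A_{n-1}$ equals $p^{N/k}$ near $0$. So $0\le u(0)\le1$, and Bernoulli's inequality gives $u'(0)\ge1/(2k)$. By (4.1), the network
$$\sigma\circ\frac{u-u(0)}{1+u(0)}\in\mathcal A_n$$
has a jump of size at least $\kappa(4k)^{-k}$ at $0$. Hence $\Gamma\ge c$.

For $g\in\mathcal A_n$, the absolutely continuous part of $D^{N_0}g$ has mass at most $2\eta G_{k+1}\le C\eta$ on $J$. Apply Lemma 5.1 to a $g$ that nearly attains $\Gamma$. For each $|t|<\eta$ we obtain $g_t\in\mathcal A_n$ with $[g_t]_t\ge\Gamma-C_3\eta$. The total mass of $D^{N_0}g_t$ on $J$ is at most $\Gamma$, so
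$$\|D^{N_0}g_t-\Gamma\delta_t\|_{\mathcal M(J)}\le2C_3\eta.$$

Let $\lambda$ be any finite signed measure on $J$ that annihilates $\mathcal P$. By (2.3) and the symmetry of $\mathcal A_n$,
$$\sup_{g\in\mathcal A_n}\int g\,d\lambda\ge(\Gamma-2C_3\eta)\,\|K_\lambda\|_\infty.$$
If $\|D^{N_0}f\|_{\mathcal M(J)}\le\Gamma-2C_3\eta$, the right side is at least $\int f\,d\lambda$. The Hahn–Banach theorem then gives $f\in\overline{\mathcal A_n+\mathcal P}$. Since $\Gamma\ge c$, the right inequality in (5.4) follows for small $\eta_0$. ∎

**Corollary 5.3.** *Fix data with sites in $[-1,1]$ and $M\ge N_0$. Let $\mathcal S$ solve (2.4) with $I=[-1,1]$ and $\omega=1$. For every $\varepsilon>0$ there is $\eta_1>0$, depending only on $\sigma$, $\varepsilon$ and the data, such that the following holds for all $0<\eta\le\eta_1$ and all $W$, $n$, $x_0$ as in Theorem 5.2. If $\varphi$ is a minimum "norm" plain network for the data $(x_0+\eta\rho x_m,\,y_m)$, then $x\mapsto\varphi(x_0+\eta\rho x)$ is within $\varepsilon$ of $\mathcal S$ in $C([-1,1])$.*

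*Proof.* By (5.4), the rescaled network is feasible for (2.4), with objective at most $1+C\eta$ times the minimum. Any sequence of such functions with $\eta\to0$ has a uniformly convergent subsequence. Its limit lies in $\mathcal S$ by lower semicontinuity. ∎

**Remark 5.4.** The assumption $k\ge2$ is needed. Consider ReLU networks with dictionary $W_1$, $n\ge2$ and $J=[-\eta,\eta]$. The slopes of any $g\in\mathcal A_n$ lie in an interval of length one, determined by its positive and negative path weights. So $|x_+|_{n,J}\ge1$. The function $(\eta/2-x_+)_+$ has twice the total variation of slope, but its seminorm is at most $1+\eta/2$. Thus (5.4) fails for the ReLU.

## 6. The Native Space at Every Depth

In this section $W=W_1$ and $I=[-1,1]$. Define
$$E_n(f)=\|f\|_\infty+\int_{(-1,1)}\big(1-|x|+k^{-n}\big)^k\,d|D^{N_0}f|(x),$$
with $E_n(f)=\infty$ if $D^{N_0}f$ is not a finite measure.

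**Theorem 6.1.** *There are $c,C>0$, depending only on $\sigma$, such that for every $n\ge1$ and $f\in C(I)$,*
$$c\,E_n(f)\le\|f\|_{n,I}\le C\,E_n(f).$$
*The same holds with $\mathcal B_n$ in place of $\mathcal A_n$.*

*Proof.* Since $\mathcal A_n\subset\mathcal B_n$, it suffices to prove the left inequality for dense networks and the right one for plain networks.

Let $g\in\mathcal B_n$. Its majorant has degree at most $N$ and satisfies $G(1)\le1$. Hence $\|g\|_\infty\le1$ and $G^{(k)}(1)\le N^k$. By Fubini's theorem, (4.3) and Taylor's formula,
$$\int(1-|x|)^k\,d|D^{N_0}g|\le8k\int_0^1(1-s)^{k-1}G^{(k)}(s)\,ds\le8\,k!\,G(1).$$
Also $N^{-k}\|D^{N_0}g\|_{\mathcal M(I)}\le8$ by (4.3). Thus $E_n(g)\le C$, and lower semicontinuity extends this to the closure.

We prove the right inequality in three steps.

*Step 1.* Suppose that $u\in\mathcal A_{n-1}$ and $0\le u\le1$ on $I$. We claim that
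$$\|(u-s)_+^k\|_{n,I}\le C,\qquad0\le s\le1.\tag{6.1}$$
For every real $b$, homogeneity gives $\sigma(u+b)\in(1+|b|)^k\mathcal A_n$. The functions $\sigma(u+j)=(u+j)^k$, $j=0,\dots,k$, span the polynomials in $u$ of degree at most $k$. Now (6.1) follows from the identity
$$(1-(-1)^k\beta)\,(u-s)_+^k=\sigma(u-s)-\beta(s-u)^k.$$

*Step 2.* We claim that
$$\|(\cdot-t)_+^k\|_{n,I}\le C\,(1-t+1/N)^k,\qquad-1\le t<1.\tag{6.2}$$
Put
$$R=k^{n-1},\qquad a=\frac1{2(1-t)+2/R},\qquad p(x)=1-\frac{a(1-x)}R.$$
Since $a/R\le1/2$, we have $p\in W_1$ and $0\le p\le1$ on $I$. So $u=p^R$ agrees on $I$ with a member of $\mathcal A_{n-1}$. Bernoulli's inequality gives $u_0:=u(t)\ge1/2$. Moreover,
$$a^k(x-t)_+^k=F(u(x)),\qquad F(s):=\big(R\,(s^{1/R}-u_0^{1/R})\big)_+^k.$$

The function $R(s^{1/R}-u_0^{1/R})$ and its first $k+1$ derivatives are bounded on $[1/2,1]$, uniformly in $R$. Hence $D^{N_0}F$ is an atom at $u_0$ plus a density on $(u_0,1)$, with total mass at most $C$. As $F$ vanishes on $[0,u_0]$,
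$$F(u)=\frac1{k!}\int_{[u_0,1)}(u-s)_+^k\,dD^{N_0}F(s).$$
By (6.1) and convexity, $\|F\circ u\|_{n,I}\le C$. Since $1/a\le2k(1-t+1/N)$, this proves (6.2).

By reflection, $\|(t-\cdot)_+^k\|_{n,I}\le C(1+t+1/N)^k$. Combining the two bounds at $k+1$ fixed values of $t$ gives $\|q\|_{n,I}\le C\|q\|_\infty$ for all $q\in\mathcal P$.

*Step 3.* Suppose that $E_n(f)<\infty$, and let $\mu=D^{N_0}f$. For some $q\in\mathcal P$,
$$f(x)=q(x)+\frac1{k!}\int_{(0,1)}(x-t)_+^k\,d\mu(t)+\frac{(-1)^{k+1}}{k!}\int_{(-1,0]}(t-x)_+^k\,d\mu(t).$$
The two integral terms together are bounded on $I$ by $E_n(f)$, so $\|q\|_\infty\le2E_n(f)$. Applying Step 2 to each term gives $\|f\|_{n,I}\le CE_n(f)$. ∎

**Remark 6.2.** Up to constants, the building blocks at depth $n$ are those of a two-layer network: polynomials in $\mathcal P$, and truncated powers supported between a knot $t$ and the nearer endpoint. Such a power costs $\rho_n(t)^k$. On $[-r,r]$ with $r<1$, the norm is equivalent to $\|f\|_\infty+\|D^{N_0}f\|_{\mathcal M}$, with constants that depend on $r$ but not on the depth.

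## 7. Exact Equivalence with Skip Connections

We now consider dense networks on $I=[-r,r]$, under either of two conventions for the first hidden layer.

- **(i)** The first layer is as in Definition 3.1. Put $\omega(t)=(1+|t|)^k$.
- **(ii)** The first-layer neurons are $\sigma(\pm(x-t))$ with $|t|\le r$, and their biases are not charged, as in [10]. Later layers are as in Definition 3.1. Put $\omega=1$.

In both cases, define
$$S=\overline{\operatorname{aconv}}\Big(\{1,x,\dots,x^k\}\cup\{\sigma(\pm(x-t))/\omega(t):\ |t|\le r\}\Big)\subset C(I),$$
$$|f|_\omega=\frac1\kappa\int\omega\,d|D^{N_0}f|.$$
By convexity and lower semicontinuity, $|f|_\omega\le1$ on $S$.

**Proposition 7.1.** *There is $r_0>0$, depending only on $\sigma$, such that the following holds for $0<r\le r_0$. If $g\in S$, then $\sigma\circ g\in S$. Moreover, $|\sigma\circ g|_\omega<1$ unless $g$ is affine on $I$.*

*Proof.* See Appendix A.

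**Theorem 7.2.** *Let $0<r\le r_0$, and adopt convention (i) or (ii). Then $\overline{\mathcal B_n}=S$ for every $n\ge1$.*

*For any data with $M\ge N_0$ sites in $I$, every minimum "norm" dense network of finite width is, on $I$, a spline of order $N_0$ that solves (2.4). Conversely, every spline solution of (2.4) is a minimum "norm" dense network at every depth.*

*Proof.* The generators of $S$ belong to $\mathcal B_1\subset\mathcal B_n$. Proposition 7.1 and induction give $\mathcal B_n\subset S$. This proves the first claim.

It follows that a network $\varphi$ with output weights $v$ satisfies $|\varphi|_\omega\le\|v\|_{\ell^1}$. By (2.2), a spline $f$ is a two-layer network of cost exactly $|f|_\omega$. Since (2.4) has a spline solution, the minimum cost equals the minimum of $|f|_\omega$ over interpolants. This proves the converse and shows that every optimal network solves (2.4).

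Write an optimal network as $\varphi=q+\sum_jv_jh_j$, where $q\in\mathcal P$ and the $h_j$ are hidden neurons. Then
$$\sum_j|v_j|=|\varphi|_\omega\le\sum_j|v_j|\,|h_j|_\omega.$$
So $|h_j|_\omega=1$ whenever $v_j\ne0$. By Proposition 7.1, each such neuron is $\sigma$ of an affine function on $I$. Hence $\varphi$ is a spline of order $N_0$. ∎

**Remark 7.3.** Under convention (ii), the deep network solves exactly the continuous-domain problem of [10]. That problem is invariant under dilation, so any data set can be brought into $[-r_0,r_0]$ by rescaling the inputs. Some restriction on $r$ is necessary: for $r=1$, the network $\sigma\circ\sigma$ has $|\sigma\circ\sigma|_\omega\ge\frac12\binom{k^2}k\ge3$.

## 8. The Bandlimited Conjecture

For $\Omega,B>0$, let $\mathcal L(\Omega,B)$ be the set of functions on $\mathbb R$ that are bounded by $B$ and have spectrum in $[-\Omega,\Omega]$.

**Theorem 8.1.** *Let $W=W_1$. Fix data with sites in $[-1,1]$ that do not lie on a polynomial in $\mathcal P$, and fix $\Omega,B>0$. There are $\varepsilon,a_0>0$ such that the following holds for all $0<a\le a_0$ and every depth $n$. Each minimum "norm" plain network $\varphi$ for the data $(ax_m,y_m)$ satisfies*
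$$\max_{|x|\le1}|\varphi(ax)-\psi(x)|\ge\varepsilon\qquad\text{for all }\psi\in\mathcal L(\Omega,B).$$

*Proof.* By Bernstein's inequality, the restrictions of $\mathcal L(\Omega,B)$ to $[-1,1]$ form a compact set. Its members are analytic, so by Proposition 2.1 it is disjoint from the compact solution set $\mathcal S$ for $\omega=1$. Let $2\varepsilon>0$ be the distance between the two sets. Apply Corollary 5.3 with $x_0=0$ and $\eta=a/\rho_n(0)\le a$. ∎

For equispaced sites, $\psi$ may be taken to be the Shannon interpolant, so the conjecture fails for plain networks.

For dense networks it fails on every data set in $[-r_0,r_0]$ that does not lie on a polynomial in $\mathcal P$. By Theorem 7.2, the minimizers of all depths lie in one compact set. By Proposition 2.1, this set contains no analytic function.

With a Euclidean first layer, the resolution tends to zero with depth (Remark 3.4). The interpolants then collapse onto the data.

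**Proposition 8.2.** *Let $d\ge2$, and let $z_1,\dots,z_M$ be points of the unit sphere of $\mathbb R^d$, no two equal or antipodal. Let $\varphi_n$ be a depth-$n$ plain network that interpolates fixed labels $y_m$ with minimum $\|v\|_{\ell^1}$, with first-layer weights in the Euclidean unit ball and no output bias. Then $\varphi_n\to0$ in $L^1$ of the sphere.*

*Proof.* Applying $\sigma$ to $\langle z_j,\cdot\rangle$ a total of $n$ times gives a member of the unit ball. It equals $1$ at $z_j$ and has modulus at most $|\langle z_j,z_m\rangle|^N$ at $z_m$. For large $n$, the minimum cost is therefore at most $2\|y\|_{\ell^1}$.

For $p\ge1$, the triangle inequality gives
$$\sup_{g\in\mathcal A_l}\|g\|_{L^p}\le\sup_{g\in\mathcal A_{l-1}}\|g\|_{L^{pk}}^k.$$
Iterating from $p=1$ yields $\|\varphi_n\|_{L^1}\le2\|y\|_{\ell^1}\int|\langle z_1,z\rangle|^N\,dz$, which tends to zero. ∎

## 9. Conclusions and Future Work

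For power activations of integer degree $k\ge2$ and the $\ell^1$ path norm with charged hidden biases, composition raises the degree of the polynomial pieces but leaves the operator $D^{k+1}$ unchanged. In one variable, this holds up to constants on $[-1,1]$ and up to $1+O(\eta)$ on short intervals. With skip connections and small inputs, it holds exactly.

**Other "norms" and operators.** Our results do not cover ordinary weight decay, or the fractional and exponential splines of [10]. The largest admissible $r_0$ in Theorem 7.2 is also unknown to us.

**Multivariate functions.** Theorem 5.2 describes multivariate networks only along lines. Deep networks can place their knots on curved hypersurfaces, so a full description in several variables will need building blocks other than ridge functions.

## Appendix A. Proof of Proposition 7.1

Assume $r\le1$. Let $\|\cdot\|_S$ be the gauge of $S$, and put
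$$\|f\|_*=\sum_{j=0}^kr^j\|f^{(j)}\|_\infty+r^k\|D^{N_0}f\|_{\mathcal M(I)}.$$
This norm is unchanged when $I$ is rescaled to $[-1,1]$, and it is lower semicontinuous under uniform convergence.

Give the generator $x^j$ of $S$ the *order* $j$, and give each generator $\sigma(\pm(x-t))/\omega(t)$ the order $k$. A generator of order $j$ has $\|\cdot\|_*\le Cr^j$. We also have
$$\|fg\|_*\le C\|f\|_*\|g\|_*,\qquad\|\sigma\circ g\|_*\le C\|g\|_*^k,\qquad\|f\|_S\le Cr^{-k}\|f\|_*.\tag{A.1}$$

The first inequality is the Leibniz rule. For the second, rescale to $[-1,1]$, where $\|\cdot\|_*$ is equivalent to both $E_1$ and $E_2$ by (2.2). Theorem 6.1 gives $g\in C\|g\|_*\overline{\mathcal A_1}$. Hence $\sigma\circ g\in C\|g\|_*^k\overline{\mathcal A_2}$, and Theorem 6.1 applies again. For the third, use (2.2). The integral has gauge at most $C\|D^{N_0}f\|_{\mathcal M(I)}$, and the coefficient of $x^j$ in $q$ is at most $Cr^{-j}\|f\|_*$ in modulus.

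*Step 1: $S$ is closed under products.* Consider two generators. If their orders sum to at most $k$, their product is a generator. Otherwise, (A.1) bounds the gauge of the product by $Cr^{-k}r^{k+1}$, which is at most one for small $r$. The claim follows by bilinearity and closure.

Let $S'$ be the closed absolutely convex hull of the generators of order at least two. It is compact, so every $g\in S$ can be written as
$$g=a+bx+\varepsilon\psi,\qquad\psi\in S',\quad\varepsilon\ge0,\quad|a|+|b|+\varepsilon\le1.$$
Here $\|\psi\|_*\le C_4r^2$. In particular, $|\psi|\le C_4r^2$ and $|\psi'|\le C_4r$.

*Step 2: $g$ has no zero in $I$.* Then $\sigma\circ g$ is $g^k$ times a constant of modulus at most one, so $\sigma\circ g\in S$ by Step 1.

Put $\alpha=|a|+|b|$ and expand $g^k$ by the binomial theorem. The term $(a+bx)^k$ has zero seminorm. For small $r$, (A.1) gives $\|\psi^k\|_S\le Cr^k\le1/2$. Bounding the mixed terms by Step 1, we obtain
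$$|\sigma\circ g|_\omega\le(\alpha+\varepsilon)^k-\alpha^k-\varepsilon^k/2<1.$$

*Step 3: $g(z)=0$ for some $z\in I$.* Let $\ell(x)=g'(z)(x-z)$ and
$$h=g-\ell=\varepsilon\big(\psi-\psi(z)-\psi'(z)(x-z)\big).$$
Then $\|h\|_*\le C\varepsilon r^2$ and $|h'|\le2C_4\varepsilon r$. We have
$$g'(z)=b+\varepsilon\psi'(z),\qquad zg'(z)=-a-\varepsilon\psi(z)+\varepsilon z\psi'(z).$$
For small $r$, these identities give
$$|g'(z)|(1+|z|)\le|a|+|b|+3C_4\varepsilon r\le1-\varepsilon/2.$$
Since $\omega(z)\le(1+|z|)^k$, it follows that
$$\|\sigma\circ\ell\|_S\le1-\varepsilon/2.\tag{A.2}$$
We claim that
$$\|\sigma\circ g-\sigma\circ\ell\|_*\le C\varepsilon r^{k+1}.\tag{A.3}$$

If $|g'(z)|\le2C_4\varepsilon r$, then $\|\ell\|_*+\|g\|_*\le C\varepsilon r^2$. In this case (A.3) follows from the second inequality in (A.1).

Otherwise $g'$ has constant sign, so $g$ and $\ell$ have the same sign throughout $I$. On each side of $z$, the function $\sigma\circ g-\sigma\circ\ell$ is then a constant of modulus at most one times
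$$g^k-\ell^k=h\sum_{i=0}^{k-1}g^i\ell^{k-1-i}.$$
Since $\|\ell\|_*+\|g\|_*\le Cr$, (A.1) gives $\|g^k-\ell^k\|_*\le C\varepsilon r^{k+1}$. Moreover $h=O(|x-z|^2)$, so $g^k-\ell^k=O(|x-z|^{k+1})$. Its one-sided derivatives of order at most $k$ therefore vanish at $z$. Multiplying by different constants on the two sides creates no jump and does not increase $\|\cdot\|_*$. This proves (A.3).

Combining (A.1), (A.2) and (A.3), we find for small $r$ that
$$|\sigma\circ g|_\omega\le\|\sigma\circ g\|_S\le1-\varepsilon/2+C\varepsilon r\le1-\varepsilon/4.$$
Thus $\sigma\circ g\in S$. Equality $|\sigma\circ g|_\omega=1$ forces $\varepsilon=0$, in which case $g$ is affine. ∎
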